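\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}

\title{Prediction-Powered Logistic Regression in High Dimensions:\\
A Sharp Phase Transition for Arbitrary Labels and Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction-powered inference (PPI) promises that a black-box predictor cannot bias the estimate and, after power tuning, cannot make it worse than the gold-only estimate. Both guarantees hold the number of parameters fixed. We study logistic regression with Gaussian covariates when the number of parameters is proportional to the number of gold labels, with no model for the labels or the predictor. The rectified loss has a minimizer below an explicit critical ratio and none above it, and below it we identify the limiting behavior of the estimator. In the gold-only case, these results remove the logistic-model assumption from the theory of Cand\`es and Sur. They rest on an approximation theorem: whatever rule assigns finitely many labels to Gaussian vectors, a small operator-norm perturbation of the design makes the labels depend on a bounded number of directions. Both PPI guarantees fail in this regime. If the gold-only estimator needs $A$ labels per parameter to exist, a variance-tuned estimator can need order $A^{3/2}\log^{1/4}A$, even with a perfectly calibrated predictor, and this is the worst possible order. Power tuning can also pass a nonvanishing part of the predictor's bias to the estimate. A held-out tuning rule restores the no-harm guarantee.
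\end{abstract}

\section{Introduction}

Gold-standard labels are expensive, while a pretrained model can score a large unlabeled sample at little cost. Prediction-powered inference \citep{ppi,ppipp,crossppi} fits a model to the predictions and uses the gold labels to correct the fit. For logistic regression with $n$ gold observations, $N$ unlabeled observations and predictions $f$, the power-tuned estimator PPI++ minimizes
\[
\frac1n\sum_{i=1}^n\mathcal L(X_i^\top\theta,Y_i)
+\lambda\Bigl\{\frac1N\sum_{j=1}^N\mathcal L(\tilde X_j^\top\theta,\tilde f_j)
-\frac1n\sum_{i=1}^n\mathcal L(X_i^\top\theta,f_i)\Bigr\}
\]
over $\theta\in\R^d$, where $\mathcal L(u,y)=\log(1+e^u)-yu$. For fixed $d$ it is consistent whatever the predictor, and a tuned $\lambda$ makes it asymptotically no worse than classical inference.

\citet{tcppi} go further by fine-tuning the predictor on the gold sample, with joint power weights that guard against negative transfer. One of their experiments does not fit the theory. For a 19-parameter model of Chatbot Arena preferences at small label budgets, all methods other than the classical one run into quasi-separation. They regard this as a finite-sample effect. We ask whether such failures persist in large samples when the number of labels \emph{per parameter} stays bounded.

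For the gold-only estimator, this regime is described by \citet{cs20} and \citet{sc19}. Their analysis assumes that the label depends on $X$ through one linear projection. That assumption is unsuitable for PPI, where the predictor may be any function of the covariates and of side information, and the logistic model need not be correct.

\noindent{\bf Core Methodology.} We show that the assumption can be dropped. Every finite-valued label of a Gaussian vector becomes a multi-index label after a small operator-norm change of the design (Theorem~\ref{thm:approx}). Together with Gaussian comparison, this gives the sharp existence threshold (Theorem~\ref{thm:phase}) and the limiting behavior below it (Theorem~\ref{thm:limit}). The results cover classical inference, PPI, PPI++ and their transfer-calibrated versions. We then find the exact order of the worst-case label cost of variance tuning (Theorem~\ref{thm:harm}), show that power tuning can transmit the predictor's bias (Theorem~\ref{thm:leak}), and give a tuning rule that does no harm (Proposition~\ref{prop:repair}).

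\noindent{\bf Key Differentiators.} The study of separation goes back to \citet{cover} and \citet{albert}. Sharp high-dimensional results assume independent or single-index labels \citep{cs20,sc19,zhao,mrsy}. Universality theorems relax the law of the covariates, but keep labels that depend on finitely many projections or on a mixture component \citep{saeed,dandi}. \citet{clm} allow general misspecification and give sample-size bounds without sharp constants. To our knowledge, Theorems~\ref{thm:phase} and~\ref{thm:limit} are the first sharp results of this kind with {\it no structural assumption on the labels}, even when there is no predictor. Theorem~\ref{thm:approx} does not involve the logistic loss and applies to {\it any statistic that is stable in the operator norm of the design}.

Within PPI, \citet{mani} quantify the finite-sample harm of power tuning for a mean. \citet{chern} and \citet{sargent} give first-order theory for fine-tuned predictors and for model ranking. \citet{zhang} studies separability thresholds of Bradley--Terry regression on comparison graphs.

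Our proofs use several existing ideas. Smoothing a function and keeping the leading eigenvectors of its gradient covariance appears in \citet{dmn} and \citet{dkktz}. \citet{zahm} reduce dimension with a relative Fisher information matrix, at an error given by the {\it sum} of the discarded eigenvalues. That sum need not be small for arbitrary labels. We use the drift of \citet{follmer} to build a coupling that pays only for the {\it largest} discarded eigenvalue. The perturbation budget in our formulas is related to the Wasserstein bound of \citet{mz}, and we pass from optimal values to minimizers as in \citet{mm}.

\section{PPI/PPI++ rectification with many parameters}\label{sec:phase}

\noindent{\bf The rectified loss.} Let $(X,Y,h)$ have any joint law with $X\sim N(0,\Sigma)$ in $\R^d$, $\Sigma\succ0$, $Y\in\{0,1\}$ and $h$ bounded. The variable $h$ is the weighted prediction. We observe $n$ independent copies of $(X,Y,h)$ and $N$ further copies of $(X,h)$. All estimators below are linearly equivariant, so we take $\Sigma=I_d$. In the original coordinates, $\|\theta\|^2$ means $\theta^\top\Sigma\theta$.

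Write $\psi(u)=\log(1+e^u)$ and $\mu=\psi'$. For $\lambda\in[0,1]$, put
\[
\ell(u)=(1-\lambda)\psi(u)-(Y-h)u,\qquad \tilde\ell(u)=\lambda\psi(u)-hu,
\]
and let $\widehat\theta$ minimize the convex function
\begin{equation}\label{eq:loss}
L(\theta)=\frac1n\sum_{i=1}^n\ell_i(X_i^\top\theta)+\frac1N\sum_{j=1}^N\tilde\ell_j(\tilde X_j^\top\theta).
\end{equation}
Classical inference is $(\lambda,h)=(0,0)$, PPI is $(1,f)$, and PPI++ is $(\lambda,\lambda f)$. Joint tuning of a source predictor $f_s$ and a transfer correction $\Delta$ gives $(\lambda_s,\lambda_sf_s+\lambda_\Delta\Delta)$.

Define
\[
\kappa=\frac dn,\qquad \rho=\frac nN,\qquad m=\E[YX],\qquad D=\frac1{2\pi}-\|m\|^2 .
\]
We have $D\ge0$, with equality only if $Y$ is the indicator of a halfspace through the origin. When $D>0$, the target $\theta^*=\arg\min_\theta\E\mathcal L(X^\top\theta,Y)$ exists. Stein's identity gives $m=\theta^*\,\E\psi''(X^\top\theta^*)$.

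Let $\xi$ be $Y-h$ minus its nearest point in $[0,1-\lambda]$, and put $\omega=\E\xi^2$. For PPI++ with $f\in[0,1]$, we have $\xi=\lambda(Y-f)$. The law of the data and the weights may change with $n$.

\begin{assumption}\label{ass}
For a constant $c_0>0$, we have $c_0\le\kappa\le1/c_0$, $\rho\le1$, $|h|\le1/c_0$ and $D\ge c_0$. Either $(\lambda,h)=(0,0)$, the \emph{classical case}, or $\omega\ge c_0$, the \emph{rectified case}.
\end{assumption}

For PPI++, the rectified case says only that neither the weight nor the prediction error tends to zero.

\noindent{\bf The critical ratio.} Let $r$ and $\tilde r$ be $\ell$ and $\tilde\ell$ with $\psi(u)$ replaced by $u_+=\max(u,0)$. Let $G\sim N(0,1)$ be independent of $(X,Y,h)$. Define
\begin{equation}\label{eq:kc}
\kappa_c=\inf\Bigl\{\E\eta^2+\E\tilde\eta^2:\
\E\bigl[r(\beta^\top X+G+\eta)+\tilde r(\beta^\top X+G+\sqrt\rho\,\tilde\eta)\bigr]\le0\Bigr\}.
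\end{equation}
The infimum is over $\beta\in\R^d$ and random variables $\eta,\tilde\eta$, which may depend on $(X,Y,h,G)$. We call $\E\eta^2+\E\tilde\eta^2$ their \emph{cost}. Informally, fitting $d$ parameters lets the optimizer perturb the scores at cost $\kappa$, and $\kappa_c$ is the cost at which the loss stops growing along some ray.

\begin{theorem}[Sharp phase transition]\label{thm:phase}
Suppose Assumption~\ref{ass} holds, fix $\delta>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa\le\kappa_c-\delta$, then with probability tending to one $L$ has a unique minimizer, and $\|\widehat\theta\|\le C(c_0,\delta)$.
\item[(b)] If $\kappa\ge\kappa_c+\delta$, then with probability tending to one $L$ has no minimizer. In the rectified case, $\inf L=-\infty$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{remark}[Classical inference and vanilla PPI]\label{rem:cases}
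Write $S=2Y-1$ and $u_-=\max(-u,0)$. In the classical case $r(u)=(Su)_-$, and the threshold is
\begin{equation}\label{eq:k0}
\kappa_0=\inf_{\beta\in\R^d}\E\bigl\{S(\beta^\top X+G)\bigr\}_-^2\le\tfrac12 .
\end{equation}
Under a logistic model this is the curve of \citet{cs20}. Theorem~\ref{thm:phase} shows that it is the threshold for every labeling rule. For vanilla PPI with $f\in[0,1]$, Appendix~\ref{app:tuning} shows that
\begin{equation}\label{eq:ppi}
\frac{D}{\E(Y-f)^2+\rho}\le\kappa_c\le\frac{D}{\E(Y-f)^2}.
\end{equation}
An accurate predictor therefore allows a fit with far fewer labels than parameters.
\end{remark}

\noindent{\bf Behavior below the threshold.} For $\beta\in\R^d$ and $\sigma\ge0$, put $U=\beta^\top X+\sigma G$ and
\begin{equation}\label{eq:Phi}
\Phi(\beta,\sigma)=\inf\Bigl\{\E\bigl[\ell(U+\sigma\eta)+\tilde\ell(U+\sigma\sqrt\rho\,\tilde\eta)\bigr]:\
\E\eta^2+\E\tilde\eta^2\le\kappa\Bigr\}.
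\end{equation}

\begin{theorem}[Limiting behavior of the estimator]\label{thm:limit}
Under the conditions of Theorem~\ref{thm:phase}(a), $\Phi$ has a unique minimizer $(\bar\beta,\bar\sigma)$. Let $g\sim N(0,I_d)$. For every deterministic sequence of $1$-Lipschitz functions $\varphi:\R^d\to\R$,
\[
\varphi(\widehat\theta)-\E\varphi\bigl(\bar\beta+\bar\sigma g/\sqrt d\bigr)\overset{P}{\longrightarrow}0 .
\]
In particular, $\|\widehat\theta-\theta^*\|^2=\|\bar\beta-\theta^*\|^2+\bar\sigma^2+o_p(1)$.
\end{theorem}

In \citet{sc19}, the center $\bar\beta$ is a multiple of $\theta^*$. Section~\ref{sec:tuning} shows that this can fail once a predictor is used.

\noindent{\bf Transfer calibrated extension.} In practice the weights are estimated and the correction is cross-fitted. Let $\widehat\lambda\in[0,1]$ be the fitted weight. Let $\widehat h_i$ and $\widehat h'_j$ be the fitted predictions on the gold and unlabeled samples. They may depend on the data in any way.

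\begin{corollary}[Fitted weights and corrections]\label{cor:cf}
In the rectified case, Theorems~\ref{thm:phase} and~\ref{thm:limit} hold for the fitted loss if
\[
|\widehat\lambda-\lambda|+\frac1n\sum_i(\widehat h_i-h_i)^2+\frac1N\sum_j(\widehat h'_j-\tilde h_j)^2=o_p(1).
\]
\end{corollary}

By Markov's inequality, this covers cross-fitting under the foldwise convergence condition of \citet{tcppi}, when the weights converge and the limiting correction is bounded.

\section{Arbitrary labels: reduction to a multi-index model}\label{sec:approx}

Write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\Pi_V^\perp=I-\Pi_V$.

\begin{theorem}[Multi-index approximation]\label{thm:approx}
Let $X\sim N(0,I_d)$, and let $T$ be any random variable on the same space with at most $K$ values. For an integer $k\ge1$, put $\varepsilon=\{\log(eK)/k\}^{1/4}$. There are a subspace $V$ of dimension at most $k$ and, on an extension of the probability space, a vector $X'\sim N(0,I_d)$ such that:
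\begin{enumerate}
\item[(a)] $\Pi_V^\perp X'$ is independent of $(T,\Pi_VX')$;
\item[(b)] $\E[(X-X')(X-X')^\top]\preceq C\varepsilon^2I_d$;
\item[(c)] for $n$ independent copies, the two design matrices satisfy
\[
\|\mathbf X-\mathbf X'\|_\op\le C\varepsilon(\sqrt n+\sqrt d)
\]
with probability at least $1-Ck^2/n$.
\end{enumerate}
The constant $C$ is universal.
\end{theorem}

The labels are left unchanged, and the number of directions does not depend on $d$ or on the labeling rule. The theorem does not say that $T$ can be predicted from $k$ projections. For example, $T=\ind\{\|X\|^2>d\}$ cannot. It says that any remaining dependence can be erased by moving each row a little, with moves that do not line up in a common direction.

\section{Power tuning: limits of negative transfer protection}\label{sec:tuning}

\noindent{\bf Variance tuning and existence.} Put $\mu^*=\mu(X^\top\theta^*)$ and
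\[
\nu=\E\{(1-\lambda)\mu^*-Y+h\}^2+\rho\,\E\{\lambda\mu^*-h\}^2,\qquad \nu_0=\E(Y-\mu^*)^2 .
\]
The quantity $\nu$ is the criterion that power tuning minimizes. Indeed, $\E\bigl|\|X\|^2-d\bigr|\le\sqrt{2d}$, and the population Hessian differs from a multiple of the identity by a matrix of rank one. Under Assumption~\ref{ass}, the usual sandwich covariance therefore has trace $d\nu/\{\E\psi''(X^\top\theta^*)\}^2+O(\sqrt d)$. Any weights that do not increase this trace over its classical value satisfy $\nu\le2\nu_0$ for large $d$.

\begin{theorem}[Worst-case label cost of variance tuning]\label{thm:harm}
Let $D>0$ and $\rho\in[0,1]$. The following hold with universal constants $c,C>0$.
\begin{enumerate}
\item[(a)] For every $(\lambda,h)$, we have $D/(2\nu+C\sqrt D)\le\kappa_c\le D/\omega$.
\item[(b)] If $\nu\le2\nu_0$, then
\[
\kappa_c\ge c\,\frac{\kappa_0^{3/2}}{\log^{1/4}(1/\kappa_0)} .
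\]
If in addition the logistic model is correct, then $\kappa_c\ge c\kappa_0$.
\item[(c)] There are laws with $\kappa_0$ arbitrarily small for which the oracle choice $\lambda=1/(1+\rho)$, $h=\lambda\,\E[Y\mid X]$ has
\[
\kappa_c\le C\,\frac{\kappa_0^{3/2}}{\log^{1/4}(1/\kappa_0)} .
\]
In these examples both thresholds are independent of $d$.
\end{enumerate}
\end{theorem}

The choice in (c) is the one that perfect transfer calibration and oracle tuning would produce. It minimizes $\nu$ over all weights and all functions of $X$. Nevertheless, for $\kappa_c<\kappa<\kappa_0$ its loss is unbounded below, while the classical estimator exists and has bounded error. The ratio $\kappa_0/\kappa_c$ can be arbitrarily large. Thus separation can be caused by rectification itself, with no error in the weights or the correction.

\noindent{\bf Bias inherited from the predictor.} The second failure occurs at arbitrarily small positive $\kappa$, and under a correct logistic model.

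\begin{theorem}[Power tuning transmits bias]\label{thm:leak}
Suppose the conditions of Theorem~\ref{thm:phase}(a) hold, $\rho\to0$, and $\kappa$ converges.
\begin{enumerate}
\item[(a)] If $\lambda=1$, then for every $h$ and all deterministic unit vectors $a\perp\theta^*$, we have $a^\top\widehat\theta\overset{P}{\to}0$.
\item[(b)] Let $Y$ be a fair coin independent of $X$, so that $\theta^*=0$. According to a second independent fair coin, let $f$ equal either $Y$ or $\ind\{e_1^\top X>0\}$. For PPI++ with any fixed $\lambda\in(0,1)$, the coordinate $e_1^\top\widehat\theta$ converges in probability to a strictly positive constant.
\end{enumerate}
\end{theorem}

The predictor in (b) is informative but favors an irrelevant covariate. Here $4\nu=1-\lambda+(1+\rho)\lambda^2$, so the oracle weight tends to $1/2$ and is covered by the theorem and Corollary~\ref{cor:cf}. Every interval centered at $e_1^\top\widehat\theta$ whose length tends to zero then has coverage tending to zero. Part (a) shows how to avoid this bias when $N\gg n$: keep $\lambda=1$ and tune only $h$.

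\noindent{\bf Restoring no-harm.} Suppose $\rho\to0$, and fix a finite list of candidates $(\lambda,h)$ that includes $(0,0)$. The map $\gamma\mapsto\gamma\E\psi''(\gamma G)=\E[G\mu(\gamma G)]$ increases continuously from $0$ to $(2\pi)^{-1/2}$. Hence $\theta^*=\chi(\|m\|^2)\,m$ for a known continuous function $\chi$ on $[0,1/(2\pi))$, which we extend by zero. Let $\widehat\Sigma$ be the second moment matrix of the unlabeled covariates. As in moment methods for generalized linear models \citep{chenliu}, estimate $\|m\|^2$ by
\[
\widehat s=\Bigl(\frac1{n(n-1)}\sum_{i\ne i'}Y_iY_{i'}X_i^\top\widehat\Sigma^{-1}X_{i'}\Bigr)_+ .
\]
Hold out a set $I$ of $\lceil\sqrt n\rceil$ gold observations and fit each candidate without them. Among the fits that exist, let $\widehat\theta_{\rm sel}$ minimize
\[
\widehat Q(\theta)=\theta^\top\widehat\Sigma\theta-\frac{2\chi(\widehat s)}{|I|}\sum_{i\in I}Y_iX_i^\top\theta .
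\]

\begin{proposition}[High-dimensional no-harm]\label{prop:repair}
Let $\widehat\theta$ be the full-sample estimator of any candidate that satisfies the conditions of Theorem~\ref{thm:phase}(a). Then $\widehat\theta_{\rm sel}$ exists with probability tending to one, and
\[
\|\widehat\theta_{\rm sel}-\theta^*\|^2\le\|\widehat\theta-\theta^*\|^2+o_p(1).
\]
\end{proposition}

\section{Concluding Remarks}

With Gaussian covariates, sharp high-dimensional theory for logistic regression needs no model for the labels, and so it extends to black-box predictions. The resulting theory shows that accurate predictions can greatly reduce the number of labels needed for a fit. It also shows that the fixed-dimensional variance is an unsafe tuning criterion.

Three questions remain open. Our proofs use Gaussian covariates, so they do not cover the sparse Bradley--Terry design in which \citet{tcppi} observed separation. Corollary~\ref{cor:cf} requires the fitted correction to stabilize. Finally, Theorem~\ref{thm:limit} describes the whole coefficient vector, but does not give confidence intervals for a single coefficient.

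\subsection*{Reproducibility statement}

The paper is theoretical and reports no experiments. The appendices contain all proofs and state the published results on which they rely.

\appendix

\section{Proof of the multi-index approximation}\label{app:approx}

We use the following representation \citep{follmer,lehec}. Let $y$ have density $q$ with respect to a standard Gaussian measure, where $q$ is positive, smooth and bounded, with bounded gradient. Join $0$ to $y$ by an independent Brownian bridge $(y_u)_{0\le u\le1}$, with natural filtration $(\mathcal F_u)$. The path has density $q(y_1)$ with respect to Wiener measure, and
\begin{equation}\label{eq:follmer}
B_u=y_u-\int_0^u\E[\nabla\log q(y)\mid\mathcal F_{u'}]\,du'
\end{equation}
is a standard Brownian motion.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
If $k\ge d$, take $V=\R^d$ and $X'=X$. If $\varepsilon\ge1$, take $V=\{0\}$ and $X'$ independent of $(X,T)$. Assume from now on that $k<d$ and $\varepsilon<1$, and discard values of $T$ that have probability zero.

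\emph{Smoothing.} Let $W\sim N(0,I_d)$ be independent of $(X,T)$. Put $a=\sqrt{1-\varepsilon^2}$ and
\[
X^\varepsilon=aX+\varepsilon W,\qquad W'=\varepsilon X-aW .
\]
These are independent standard Gaussian vectors, and $X=aX^\varepsilon+\varepsilon W'$. With $p_t(x)=\Pp(T=t\mid X=x)$, the function
\[
q_t(x)=\Pp(T=t\mid X^\varepsilon=x)=\E\,p_t(ax+\varepsilon W')
\]
is positive, smooth and bounded, with bounded gradient. Differentiating the Gaussian kernel gives
\[
s:=\nabla\log q_T(X^\varepsilon)=\frac a\varepsilon\,\E[W'\mid X^\varepsilon,T].
\]
Given $X^\varepsilon=x$ and $T=t$, the vector $W'$ has density at most $1/q_t(x)$ with respect to the Gaussian measure. By Jensen's inequality, its conditional mean $b$ satisfies
\[
e^{\|b\|^2}\le\E[e^{b^\top W'}\mid X^\varepsilon=x,T=t]\le e^{\|b\|^2/2}/q_t(x).
\]
Hence $\|s\|^2\le2\varepsilon^{-2}\log\{1/q_T(X^\varepsilon)\}$. Since $\Pp\{q_T(X^\varepsilon)\le e^{-u}\}\le Ke^{-u}$,
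\begin{equation}\label{eq:score}
(\E\|s\|^4)^{1/2}\le C\varepsilon^{-2}\log(eK)=Ck\varepsilon^2 .
\end{equation}

\emph{Choice of subspace.} Let $V$ be spanned by $k$ leading eigenvectors of $J=\E[ss^\top]$. By \eqref{eq:score}, the trace of $J$ is at most $Ck\varepsilon^2$. Therefore $\Pi_V^\perp J\Pi_V^\perp\preceq C\varepsilon^2I_d$.

\emph{Coupling.} Put $Z=\Pi_VX^\varepsilon$. Given $(T,Z)$, the vector $y=\Pi_V^\perp X^\varepsilon$ has density proportional to $q_T(Z+\cdot)$ with respect to the standard Gaussian measure on $V^\perp$. The gradient of its log density at $y$ is $\Pi_V^\perp s$. Apply \eqref{eq:follmer} conditionally on $(T,Z)$. The resulting $B_1$ is standard Gaussian on $V^\perp$ for every value of $(T,Z)$, so it is independent of $(T,Z)$. Thus $X'=Z+B_1$ is $N(0,I_d)$ and satisfies (a). The displacement is
\[
\Delta:=X^\varepsilon-X'=\int_0^1\E[\Pi_V^\perp s\mid T,Z,\mathcal F_u]\,du .
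\]
Jensen's inequality gives $\E[\Delta\Delta^\top]\preceq C\varepsilon^2I_d$ and $\E\|\Delta\|^4\le Ck^2\varepsilon^4$. Also $X-X^\varepsilon\sim N(0,2(1-a)I_d)$, where $1-a\le\varepsilon^2$. This proves (b).

\emph{Operator norm.} For independent copies,
\[
\E\Bigl\|\frac1n\sum_i\Delta_i\Delta_i^\top-\E[\Delta\Delta^\top]\Bigr\|_F^2
\le\frac{\E\|\Delta\|^4}n\le\frac{Ck^2\varepsilon^4}n .
\]
With probability at least $1-Ck^2/n$, this Frobenius norm is at most $\varepsilon^2$. On that event $\|\mathbf X^\varepsilon-\mathbf X'\|_\op\le C\varepsilon\sqrt n$. The Gaussian matrix $\mathbf X-\mathbf X^\varepsilon$ has operator norm at most $C\varepsilon(\sqrt n+\sqrt d)$ with probability at least $1-e^{-n}$. This proves (c).
\end{proof}

\section{Additional theoretical details}\label{app:tools}

Assumption~\ref{ass} is in force throughout this appendix. Constants $c,C$ may depend on $c_0$, $\delta$ and the radius $B$ below, but not on $n$. We abbreviate ``with probability tending to one'' to w.h.p. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

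Let $R$ and $\Phi_0$ be $L$ and $\Phi$ with $(\ell,\tilde\ell)$ replaced by $(r,\tilde r)$. Both are positively homogeneous, and
\begin{equation}\label{eq:rec}
R\le L\le R+\log2,\qquad \Phi_0\le\Phi,\qquad L(0)=\Phi(0,0)=\log 2 .
\end{equation}
A superscript $\kappa'$ on $\Phi$ or $\Phi_0$ indicates that the cost bound in \eqref{eq:Phi} is $\kappa'$. The four scalar losses are convex and $C$-Lipschitz. By Jensen's inequality, the infimum in \eqref{eq:Phi} is the same whether $\eta,\tilde\eta$ are functions of $(Y,h,U)$ or may use additional randomness.

\subsection{Gaussian comparison}

We use three published results.
\begin{enumerate}
\item[(F1)] \citep{gordon,toh}. Let the matrix $\Gamma$ and the vectors $\mathbf G,g$ have independent standard normal entries. For a continuous function $\phi$, and $v,w$ ranging over compact sets, put
\[
\mathcal P=\min_v\max_w\{w^\top\Gamma v+\phi(v,w)\},\qquad
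\mathcal A=\min_v\max_w\{\|v\|\,w^\top\mathbf G-\|w\|\,g^\top v+\phi(v,w)\}.
\]
Then $\Pp(\mathcal P<t)\le2\Pp(\mathcal A\le t)$. If both sets are convex and $\phi$ is convex--concave, then also $\Pp(\mathcal P>t)\le2\Pp(\mathcal A\ge t)$.
\item[(F2)] \citep{kashin,gg}. If $\mathbf X$ is an $n\times d$ standard Gaussian matrix with $d\ge c_0n$, then w.h.p.\ every $a\in\ker\mathbf X^\top$ satisfies $\|a\|_1\ge c\sqrt n\,\|a\|$.
\item[(F3)] \citep{fg}. In a fixed dimension, the expected $2$-Wasserstein distance between a law and its empirical law tends to zero, uniformly over laws with bounded eighth moment.
\end{enumerate}

\begin{lemma}[Comparison for arbitrary labels]\label{lem:comp}
Let $(F,\Phi_F)$ be $(L,\Phi)$ or $(R,\Phi_0)$. Fix $\epsilon>0$ and $B\ge1$, and let $\beta_0$ be deterministic with $\|\beta_0\|\le B$. There is a deterministic subspace $V\ni\beta_0$, of dimension bounded in $n$, with the following properties.
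\begin{enumerate}
\item[(a)] For deterministic $\sigma_0\in[0,B]$, w.h.p.\ some $\theta$ with $\|\theta\|\le2B$ satisfies $F(\theta)\le\Phi_F(\beta_0,\sigma_0)+\epsilon$.
\item[(b)] Let $\mathcal S$ be a deterministic closed set of unit vectors in $V^\perp$, and let $\alpha\in[0,1]$. Suppose that $\max_{v\in\mathcal S}g^\top v\le\alpha\|g\|$ w.h.p., where $g$ is standard Gaussian on $V^\perp$. Then w.h.p.
\[
F(\beta+\sigma v)\ge\Phi_F^{\alpha^2\kappa}(\beta,\sigma)-\epsilon
\]
for all $\beta\in V$ with $\|\beta\|\le B$, all $\sigma\in[0,B]$ and all $v\in\mathcal S$.
\item[(c)] In the classical case, for deterministic $t\in[0,B]$, w.h.p.\ some $\theta$ satisfies
\[
\Bigl\{\frac1n\sum_i(t-S_iX_i^\top\theta)_+^2\Bigr\}^{1/2}
\le\Bigl(\bigl\|\{t-S(\beta_0^\top X+G)\}_+\bigr\|_2-\sqrt\kappa\Bigr)_++\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: stability of the variational problem.} Couple $(Y,h,U)$ with another triple $(Y^\circ,h^\circ,U^\circ)$ whose first two coordinates are bounded, and let $\ell^\circ$ be the corresponding loss. For every $\eta$,
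\begin{equation}\label{eq:stab}
|\E\ell(U+\sigma\eta)-\E\ell^\circ(U^\circ+\sigma\eta)|
\le C\|U-U^\circ\|_2+\|(Y-h)-(Y^\circ-h^\circ)\|_2\,\|U+\sigma\eta\|_2 .
\end{equation}
Analogous bounds hold for $\tilde\ell$, $r$ and $\tilde r$. For bounded $(\beta,\sigma)$, changing the law in either term of \eqref{eq:Phi} therefore changes its value by at most $C$ times the $2$-Wasserstein distance. The value is also $C$-Lipschitz in $(\beta,\sigma)$, in $\sqrt\rho$, and in the square root of the cost bound.

\emph{Step 2: reduction to a multi-index model.} Round $h$ to a grid of mesh $\epsilon'$, and let $T$ consist of $Y$ and the rounded value. Apply Theorem~\ref{thm:approx} with a fixed $k$ so large that $\varepsilon\le\epsilon'$. Add $\beta_0$ to $V$, which preserves property (a) of that theorem. Use the coupling independently for all $n+N$ rows.

W.h.p., the gold and unlabeled designs have operator norms at most $C\sqrt n$ and $C\sqrt N$. Their perturbations have operator norms at most $C\epsilon'\sqrt n$ and $C\epsilon'\sqrt N$. By Cauchy--Schwarz, rounding $h$ and replacing $X$ by $X'$ changes $F$ by at most $C\epsilon'$, uniformly on $\|\theta\|\le2B$. By Step 1 and Theorem~\ref{thm:approx}(b), it changes $\Phi_F$ by at most $C\epsilon'$, for every cost bound up to $\kappa$. The same holds for both sides of (c). Choosing $\epsilon'$ small, we may therefore assume that $\Pi_V^\perp X$ is independent of $(Y,h,\Pi_VX)$.

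\emph{Step 3: comparison at a fixed $(\beta,\sigma)$.} Condition on the labels, the predictions and the coordinates in $V$. The remaining coordinates form a standard Gaussian matrix $\Gamma$ with $n+N$ rows. For $\beta\in V$ and $v\in V^\perp$, write $F(\beta+v)=H(z+\Gamma v)$, where $z$ lists the scores $\beta^\top X$ of all rows. The convex function $H$ has the form
\[
H(u)=\max_{w\in\mathcal W}\{w^\top u-H^*(w)\},
\]
where $\mathcal W$ is a compact box and $H^*$ is convex and continuous on it. For $b\ge0$, the minimax theorem gives
\[
\max_{w\in\mathcal W}\{w^\top u-b\|w\|-H^*(w)\}=\min_{\|u'\|\le b}H(u+u')=:H_b(u).
\]

Apply (F1) with $\phi(v,w)=w^\top z-H^*(w)$. If $v$ ranges over the ball of radius $\sigma$, the choice $v=\sigma g/\|g\|$ gives $\mathcal A\le H_{\sigma\|g\|}(z+\sigma\mathbf G)$. If $v$ ranges over $\sigma\mathcal S$, then w.h.p.\ $\mathcal A\ge H_{\sigma\alpha\|g\|}(z+\sigma\mathbf G)$.

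Write the gold coordinates of $u'$ as $\sigma\eta_i$ and the unlabeled coordinates as $\sigma\sqrt\rho\,\tilde\eta_j$. Then
\[
\|u'\|^2=n\sigma^2\Bigl(\frac1n\sum_i\eta_i^2+\frac1N\sum_j\tilde\eta_j^2\Bigr).
\]
Thus $H_{\sigma\alpha\|g\|}(z+\sigma\mathbf G)$ is the problem \eqref{eq:Phi} for the two empirical laws, with cost bound $\alpha^2\|g\|^2/n=\alpha^2\kappa+o_p(1)$. By (F3) and Step 1, it equals $\Phi_F^{\alpha^2\kappa}(\beta,\sigma)+o_p(1)$. Integrating the inequalities in (F1) over the conditioning proves (a), and proves (b) at each fixed $(\beta,\sigma)$ with arbitrarily small error.

W.h.p., $F$ is $C$-Lipschitz in $\theta$. Since $(\beta,\sigma)$ ranges over a bounded set of bounded dimension, a union bound over a finite net completes (b).

For (c), use $H(u)=n^{-1/2}\{\sum_i(t-S_iu_i)_+^2\}^{1/2}$. It has the same dual form, with $\mathcal W$ the intersection of a ball and an orthant and $H^*$ linear. It is a multiple of the distance to a convex set, so $H_b(u)=(H(u)-b/\sqrt n)_+$. The upper comparison with $\sigma=1$ and the law of large numbers give the claim.
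\end{proof}

\subsection{Curvature of the limiting objective}

\begin{lemma}[Curvature]\label{lem:curv}
Allow $\rho\in[0,1]$. On the set $\{\|\beta\|\le B,\ 0\le\sigma\le B\}$:
\begin{enumerate}
\item[(a)] $\Phi$ is strongly convex with modulus $c$;
\item[(b)] $\Phi^{\kappa'}(\beta,\sigma)\ge\Phi(\beta,\sigma)+c\sigma(\kappa-\kappa')$ for $0\le\kappa'\le\kappa$.
\end{enumerate}
Consequently, if the minimizer of $\Phi$ is bounded, changing $\kappa$ and $\rho$ by $o(1)$ moves it by $o(1)$.
\end{lemma}

\begin{proof}
For $\tau>0$, define the Lagrangian relaxation
\[
\Psi_\tau(\beta,\sigma)=\inf_{\eta,\tilde\eta}\Bigl\{\E[\ell(U+\sigma\eta)+\tilde\ell(U+\sigma\sqrt\rho\,\tilde\eta)]
+\frac\sigma{2\tau}(\E\eta^2+\E\tilde\eta^2-\kappa)\Bigr\}.
\]
Directly from the definitions,
\begin{equation}\label{eq:weak}
\Phi^{\kappa'}\ge\Psi_\tau+\frac{\sigma(\kappa-\kappa')}{2\tau}.
\end{equation}
The infimum in $\Psi_\tau$ is attained at the solutions of
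\begin{equation}\label{eq:foc}
\eta=-\tau\ell'(U+\sigma\eta),\qquad
\tilde\eta=-\tau\sqrt\rho\,\tilde\ell'(U+\sigma\sqrt\rho\,\tilde\eta).
\end{equation}
Their cost is continuous in $\tau$ and tends to zero with $\tau$.

Whenever this cost is at most $\kappa$, we have $\E\ell'(U+\sigma\eta)^2\ge c$. In the rectified case this follows from $|\ell'|\ge|\xi|$. In the classical case, $|U+\sigma\eta|\le C$ with probability at least $1/2$, and $|\mu(u)-Y|\ge c$ for $|u|\le C$. By \eqref{eq:foc}, a cost of at most $\kappa$ therefore forces $\tau\le C$. Hence, at each point $(\beta,\sigma)$, some $\tau\in(0,C]$ gives cost exactly $\kappa$. For this $\tau$ we have $\Phi=\Psi_\tau$ at that point, and \eqref{eq:weak} proves (b).

For (a), it suffices to show that $\Psi_\tau$ is strongly convex, uniformly in $\tau\le C$. Indeed, given two points, take the $\tau$ associated with their midpoint. Then $\Phi\ge\Psi_\tau$ at both points, with equality at the midpoint.

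Let $M_\ell(u,\gamma)=\min_x\{\ell(x)+(x-u)^2/(2\gamma)\}$, with $M_\ell(u,0)=\ell(u)$. Then
\[
\Psi_\tau(\beta,\sigma)=\E M_\ell(U,\tau\sigma)+\E M_{\tilde\ell}(U,\rho\tau\sigma)-\frac{\kappa\sigma}{2\tau}.
\]
At the minimizing $x$, put $w=\ell'(x)$ and $q=\ell''(x)/\{1+\gamma\ell''(x)\}$. Differentiating $x+\gamma\ell'(x)=u$ gives
\[
\partial_uM_\ell=w,\qquad \partial_\gamma M_\ell=-w^2/2,\qquad \partial_uw=q,\qquad \partial_\gamma w=-qw .
\]
The second derivative of $\E M_\ell(U,\tau\sigma)$ in a direction $(b,s)$ is therefore
\[
\E[qA^2],\qquad A=b^\top X+s(G-\tau w).
\]
The same formula holds for $\tilde\ell$ with $\rho\tau$ in place of $\tau$, so both contributions are nonnegative. Suppose $\lambda\le1/2$; otherwise apply the following argument to $\tilde\ell$.

Let $\mathcal E=\{|\beta^\top X|\le C_1,\ |G|\le1\}$ for a large constant $C_1$. On $\mathcal E$ the point $x=U-\tau\sigma w$ is bounded, so $q\ge c$. For fixed $(X,Y,h)$,
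\[
\partial_GA=s(1-\tau\sigma q)=\frac{s}{1+\tau\sigma\ell''(x)} .
\]
This derivative has constant sign and magnitude at least $c|s|$, so $\E[A^2\ind_{\mathcal E}]\ge cs^2$. On $\mathcal E$ we also have $A^2\ge(b^\top X)^2/2-Cs^2$, which gives $\E[A^2\ind_{\mathcal E}]\ge c\|b\|^2-Cs^2$. A weighted average of the two bounds yields $\E[qA^2]\ge c(\|b\|^2+s^2)$. This proves (a).

Finally, changing $\kappa$ and $\rho$ by $o(1)$ changes $\Phi$ by $o(1)$, uniformly on bounded sets. The last assertion follows from (a) and the convexity of the perturbed function.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

Two elementary facts are used repeatedly. First, $r(u)+\tilde r(u)=u_+-Yu$, so
\begin{equation}\label{eq:margin}
\E[r(U)+\tilde r(U)]=\frac{\|(\beta,\sigma)\|}{\sqrt{2\pi}}-\beta^\top m\ge D\,\|(\beta,\sigma)\| .
\end{equation}
Second, every slope of $r$ is at most $-\xi$ when $\xi>0$, and at least $-\xi$ when $\xi<0$. Hence
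\begin{equation}\label{eq:push}
r(u+t\xi)\le r(u)-t\xi^2\qquad\text{for all }u\in\R,\ t\ge0 .
\end{equation}

\subsection{Proofs for the phase transition and the limiting behavior}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
(a) We first show that
\begin{equation}\label{eq:coercive}
\Phi_0(\beta,\sigma)\ge c\,\|(\beta,\sigma)\| .
\end{equation}
By homogeneity, take $\|(\beta,\sigma)\|=1$. Suppose that a pair $(\eta,\tilde\eta)$ of cost at most $\kappa$ gives a value at most $\epsilon$, where $0<\epsilon\le c_0/2$. By \eqref{eq:margin} and the Lipschitz property, $\epsilon\ge D-C\sigma$, so $\sigma\ge c$. The variable $U_1=\beta^\top X/\sigma+G$ is therefore Gaussian with bounded variance, and
\[
\E[r(U_1+\eta)+\tilde r(U_1+\sqrt\rho\,\tilde\eta)]\le C\epsilon .
\]

In the rectified case, replace $\eta$ by $\eta+(C\epsilon/\omega)\xi$. By \eqref{eq:push}, the new pair is feasible in \eqref{eq:kc}. Hence $\sqrt{\kappa_c}\le\sqrt\kappa+C\epsilon$.

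In the classical case, put $A=\{(SU_1)_--|\eta|\}_+$. Then $A\le r(U_1+\eta)$ and $A\le|U_1|$, so $\E A^2\le(\E A\,\E A^3)^{1/2}\le C\sqrt\epsilon$. By \eqref{eq:k0},
\[
\sqrt{\kappa_c}\le\|(SU_1)_-\|_2\le\sqrt\kappa+C\epsilon^{1/4}.
\]
For a sufficiently small constant $\epsilon$, either bound contradicts $\kappa\le\kappa_c-\delta$. This proves \eqref{eq:coercive}.

Apply Lemma~\ref{lem:comp}(b) to $R$, with $\mathcal S$ the whole unit sphere of $V^\perp$ and $\alpha=1$. By \eqref{eq:coercive} and homogeneity, w.h.p.\ $R(\theta)\ge c\|\theta\|$ for all $\theta$. By \eqref{eq:rec}, $L$ is coercive and its minimizers have norm at most $(\log2)/c$. If there were two minimizers, the real analytic function $L$ would be constant on the line through them, contradicting coercivity.

(b) Choose $(\beta,\eta,\tilde\eta)$ feasible in \eqref{eq:kc} with cost at most $\kappa-\delta/2$. By \eqref{eq:margin}, $0\ge D\|\beta\|-C$, so $\beta$ is bounded. Put $t=\sqrt\kappa-\sqrt{\kappa-\delta/2}\ge c$.

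In the rectified case, the pair $(\eta+t\xi/\sqrt\omega,\tilde\eta)$ has cost at most $\kappa$. By \eqref{eq:push}, $\Phi_0(\beta,1)\le-t\sqrt\omega\le-c$. By Lemma~\ref{lem:comp}(a), w.h.p.\ some bounded $\theta$ has $R(\theta)\le-c/2$. Then \eqref{eq:rec} gives $L(s\theta)\to-\infty$ as $s\to\infty$.

In the classical case, feasibility gives $\{S(\beta^\top X+G)\}_-\le|\eta|$, and hence $\|\{t-S(\beta^\top X+G)\}_+\|_2\le\sqrt\kappa$. By Lemma~\ref{lem:comp}(c), w.h.p.\ there is a $\theta$ for which $u_i=(t-S_iX_i^\top\theta)_+$ satisfies $\|u\|\le\epsilon\sqrt n$. Suppose that $L$ has a minimizer. Its score equation provides $a_i>0$ with $\sum_ia_iS_iX_i=0$. Applying (F2) to the vector $(a_iS_i)$ gives
\[
0=\sum_ia_iS_iX_i^\top\theta\ge t\|a\|_1-\|a\|\,\|u\|\ge(ct-\epsilon)\sqrt n\,\|a\| .
\]
This is impossible when $\epsilon$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
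By \eqref{eq:rec}, \eqref{eq:coercive} and Lemma~\ref{lem:curv}, $\Phi$ has a unique minimizer, and it is bounded. Write $\bar\Phi$ for the minimum. Choose $B\ge1$ that bounds $\|(\bar\beta,\bar\sigma)\|$ and, w.h.p., $\|\widehat\theta\|$.

Fix $t\in(0,1)$ and a much smaller $\epsilon>0$. Take $V\ni\bar\beta$ from Lemma~\ref{lem:comp}. Write $\widehat\theta=\widehat\beta+\widehat\sigma\widehat v$, with $\widehat\beta\in V$, $\widehat\sigma\ge0$ and $\widehat v$ a unit vector in $V^\perp$. Parts (a) and (b) of that lemma give, w.h.p.,
\begin{equation}\label{eq:near}
\Phi(\widehat\beta,\widehat\sigma)-\epsilon\le L(\widehat\theta)\le\bar\Phi+\epsilon .
\end{equation}
By strong convexity, $\|\widehat\beta-\bar\beta\|+|\widehat\sigma-\bar\sigma|\le C\sqrt\epsilon$.

Put $\bar\varphi=\E\varphi(\bar\beta+\bar\sigma g/\sqrt d)$ and
\[
\mathcal S=\{v\in V^\perp:\ \|v\|=1,\ |\varphi(\bar\beta+\bar\sigma v)-\bar\varphi|\ge t\}.
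\]
We show that $\widehat v\notin\mathcal S$ w.h.p., and may assume that $\mathcal S$ is nonempty. Let $v_0=\Pi_V^\perp g/\|\Pi_V^\perp g\|$. Since $\dim V$ is bounded, $\|v_0-g/\sqrt d\|=o_p(1)$. Gaussian concentration then gives $|\varphi(\bar\beta+\bar\sigma v_0)-\bar\varphi|\le t/2$ w.h.p. On that event, $\bar\sigma\|v-v_0\|\ge t/2$ for every $v\in\mathcal S$. It follows that $\bar\sigma\ge t/4$, and that Lemma~\ref{lem:comp}(b) applies to $\mathcal S$ with $\alpha=1-t^2/(8B^2)$.

If $\widehat v\in\mathcal S$, Lemmas~\ref{lem:comp}(b) and~\ref{lem:curv}(b) would give, w.h.p.,
\[
L(\widehat\theta)\ge\bar\Phi+c\,\widehat\sigma\kappa(1-\alpha^2)-\epsilon\ge\bar\Phi+ct^3-\epsilon .
\]
For small $\epsilon$ this contradicts \eqref{eq:near}. Hence $|\varphi(\widehat\theta)-\bar\varphi|\le t+C\sqrt\epsilon$ w.h.p., which proves the convergence. The error formula follows by taking $\varphi(\theta)=\|\theta-\theta^*\|$.
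\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cf}]
By Cauchy--Schwarz and the operator-norm bounds on the designs, the fitted versions of $R$ and $L$ satisfy
\[
|\widehat R(\theta)-R(\theta)|\le o_p(1)\|\theta\|,\qquad
|\widehat L(\theta)-L(\theta)|\le o_p(1)(1+\|\theta\|),
\]
uniformly in $\theta$. Below the threshold, the bound $R(\theta)\ge c\|\theta\|$ is preserved with a smaller constant. Above it, so is the bound $R(\theta)\le-c/2$ at a bounded $\theta$. This gives Theorem~\ref{thm:phase}. The fitted minimizer is bounded and satisfies \eqref{eq:near} with $2\epsilon$ in place of $\epsilon$. The proof of Theorem~\ref{thm:limit} uses nothing else about it.
\end{proof}

\subsection{Proofs for power tuning}\label{app:tuning}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
All constants in this proof are universal. Let $Z$ be the coordinate of $X$ along $m$, or along any direction if $m=0$. Every $[0,1]$-valued random variable $A$ with $\E[AX]=m$ satisfies
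\begin{equation}\label{eq:half}
\E\bigl[|Z|\,|A-\ind\{Z>0\}|\bigr]=\frac1{\sqrt{2\pi}}-\|m\|\le\sqrt{2\pi}\,D .
\end{equation}
Splitting at $|Z|=\sqrt D$ gives $\E|A-\ind\{Z>0\}|\le C\sqrt D$. Any two such variables are therefore within $C\sqrt D$ in squared $L^2$ distance. Both $Y$ and $\mu^*$ are of this kind, so $\nu_0\le C\sqrt D$.

(a) At $\beta=m/\sqrt D$ and $\sigma=1$, the expectation in \eqref{eq:margin} equals $\sqrt D$. By \eqref{eq:push}, the pair $\eta=\sqrt D\,\xi/\omega$, $\tilde\eta=0$ is feasible. Its cost is $D/\omega$, which proves the upper bound.

For the lower bound, take $A=\ind\{m^\top X+\sqrt D\,G>0\}$. Since $\|m\|^2+D=1/(2\pi)$, we have $\E[AX]=m$ and $\E[AG]=\sqrt D$. Put $w=(1-\lambda)A-Y+h$ and $\tilde w=\lambda A-h$. Then $r(u)\ge wu$ and $\tilde r(u)\ge\tilde wu$ for all $u$. Every feasible triple in \eqref{eq:kc} thus satisfies
\[
0\ge\E[(A-Y)(\beta^\top X+G)]+\E[w\eta]+\sqrt\rho\,\E[\tilde w\tilde\eta].
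\]
The first term equals $\sqrt D$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:dual}
\kappa_c\ge\frac D{\E w^2+\rho\,\E\tilde w^2}.
\end{equation}
The denominator is at most $2\nu+2\|A-\mu^*\|_2^2\le2\nu+C\sqrt D$. This proves (a). For vanilla PPI we have $w=f-Y$ and $|\tilde w|\le1$, which also proves \eqref{eq:ppi}.

(b) If $\nu\le2\nu_0$, part (a) gives $\kappa_c\ge c\sqrt D$. It remains to bound $\kappa_0$. Let $\mathcal E=\{Y\ne\ind\{Z>0\}\}$, so that $\Pp(\mathcal E)\le C\sqrt D$. In \eqref{eq:k0}, take $\beta^\top X=tZ$ with $t>0$. Outside $\mathcal E$ the integrand is at most $G^2\ind\{t|Z|<|G|\}$. On $\mathcal E$ it is at most $(tZ+G)^2$. Hence
\begin{equation}\label{eq:k0up}
\kappa_0\le C/t+t^2\,\E[Z^2\ind_{\mathcal E}]+C\sqrt D .
\end{equation}
Using \eqref{eq:half} and splitting at $|Z|=2\sqrt{\log(1/D)}$, we obtain $\E[Z^2\ind_{\mathcal E}]\le CD\sqrt{\log(1/D)}$. Optimizing over $t$ gives
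\begin{equation}\label{eq:k0D}
\kappa_0^3\le CD\sqrt{\log(1/D)} .
\end{equation}
In particular $\kappa_0^3\le C\sqrt D$. Since $\kappa_0\le1/2$, it follows that $\log(1/D)\le C\log(1/\kappa_0)$. Substituting in \eqref{eq:k0D} gives $D\ge c\kappa_0^3/\sqrt{\log(1/\kappa_0)}$, which proves the first claim.

Under a correct logistic model with $\gamma=\|\theta^*\|$, we have $\Pp(\mathcal E\mid Z)=\mu(-\gamma|Z|)$. If $\gamma\ge1$, then $\E[Z^2\ind_{\mathcal E}]\le C\gamma^{-3}$, and \eqref{eq:half} gives $D\ge c\gamma^{-2}$. Taking $t=\gamma$ in \eqref{eq:k0up} yields $\kappa_0\le C\sqrt D$. If $\gamma<1$, then $D\ge c$ and the same bound holds. Thus $\kappa_c\ge c\kappa_0$.

(c) Let $Z=e_1^\top X$, and let $\zeta>0$ be small. Define $\Lambda$ by $\E[|Z|\ind\{|Z|>\Lambda\}]=\zeta^2$, so that $\Lambda\asymp\sqrt{\log(1/\zeta)}$. Set
\[
f(X)=\E[Y\mid X]=
\begin{cases}
1/2,&|Z|\le\zeta,\\
\ind\{Z>0\},&\zeta<|Z|\le\Lambda,\\
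\ind\{Z<0\},&|Z|>\Lambda .
\end{cases}
\]
Thus the labels are noisy near a hyperplane and contain a few gross errors far from it. By the identity in \eqref{eq:half}, $D\asymp\zeta^2$. Since $\lambda\ge1/2$, we have $\omega=\lambda^2\E[f(1-f)]\asymp\zeta$. Part (a) gives $\kappa_c\le C\zeta$.

By Jensen's inequality, it suffices to take $\beta=te_1$ in \eqref{eq:kc} and \eqref{eq:k0}, so neither threshold depends on $d$. For $t\le1$, the region $\zeta<|Z|\le1$ contributes at least $c$ to the expectation in \eqref{eq:k0}. For $t>1$, the region $|Z|\le1/t$ contributes at least $c/t$. The region $|Z|>\Lambda$ contributes at least $t^2\E[Z^2\ind\{|Z|>\Lambda\}]\ge t^2\Lambda\zeta^2$, by Jensen's inequality in $G$. Therefore $\kappa_0\ge c(\Lambda\zeta^2)^{1/3}$.

The function $x^{3/2}/\log^{1/4}(1/x)$ is increasing on $(0,1)$. Its value at $\kappa_0$ is thus at least $c\zeta\ge c\kappa_c$. Finally, $\kappa_0\to0$ as $\zeta\to0$, by \eqref{eq:k0D}.
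\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leak}]
By Theorem~\ref{thm:limit}, $a^\top\widehat\theta=a^\top\bar\beta+o_p(1)$ for every deterministic unit vector $a$. By Lemma~\ref{lem:curv}, we may compute $\bar\beta$ at $\rho=0$ and at the limiting value of $\kappa$.

(a) For $\lambda=1$, Cauchy--Schwarz solves \eqref{eq:Phi}:
\[
\Phi(\beta,\sigma)=\E\psi(U)-\beta^\top m-\sigma\sqrt{\kappa\,\E(Y-h)^2}.
\]
The first term depends only on $\|(\beta,\sigma)\|$. Hence $\bar\beta$ is a multiple of $m$, and so of $\theta^*$.

(b) The function $\Phi$ is invariant under orthogonal maps that fix $e_1$. By uniqueness, $\bar\beta=\bar te_1$. Here $\bar t$ minimizes the convex function $\phi(t)=\min_\sigma\Phi(te_1,\sigma)$, which does not depend on $d$.

Let $\sigma_0$ attain the minimum in $\phi(0)$. Then $\sigma_0>0$. Indeed, with $\eta=-\sqrt\kappa\,\ell'(0)/\|\ell'(0)\|_2$, the objective in \eqref{eq:Phi} has derivative $-\sqrt\kappa\,\|\ell'(0)\|_2<0$ in $\sigma$ at $(0,0)$.

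Let $\eta$ be the optimal perturbation at $(0,\sigma_0)$, and put $x=\sigma_0(G+\eta)$. By \eqref{eq:foc}, for some $\gamma>0$,
\[
x+\gamma(1-\lambda)\mu(x)=\sigma_0G+\gamma(Y-\lambda f).
\]
Given $(Y,G)$, the solution $x$ is strictly decreasing in $f$. Keep the random variable $\eta$ fixed and differentiate the objective in \eqref{eq:Phi} along $\beta=te_1$ at $t=0$. With $Z=e_1^\top X$, the derivative is
\[
\E\bigl[Z\{(1-\lambda)\mu(x)+\lambda\mu(\sigma_0G)-Y\}\bigr]=(1-\lambda)\,\E[Z\mu(x)].
\]
Condition on $Y$, $G$ and the second coin. If the predictor copies $Y$, then $x$ does not depend on $Z$. Otherwise $x$ is strictly smaller on $\{Z>0\}$ than on $\{Z<0\}$. The derivative is therefore negative. Hence $\phi(t)<\phi(0)$ for small $t>0$, and convexity gives $\bar t>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Since $d/N\to0$, we have $\|\widehat\Sigma-I_d\|_\op=o_p(1)$. Given $\widehat\Sigma$ with $\|\widehat\Sigma^{-1}\|_\op\le2$, the U-statistic defining $\widehat s$ has mean $m^\top\widehat\Sigma^{-1}m$ and variance $O(1/n+d/n^2)$. Thus $\widehat s=\|m\|^2+o_p(1)$. Because $D\ge c_0$, also $\chi(\widehat s)=\chi(\|m\|^2)+o_p(1)$.

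Each fitted candidate $\theta$ is independent of the held-out observations. Given $\theta$, the held-out average in $\widehat Q$ has mean $m^\top\theta$ and variance at most $\|\theta\|^2/|I|$. Therefore, simultaneously over the finite list,
\begin{equation}\label{eq:Q}
\widehat Q(\theta)=\|\theta-\theta^*\|^2-\|\theta^*\|^2+o_p(1)(1+\|\theta\|^2).
\end{equation}

Let $\widehat\theta_-$ be the fit of the given candidate without $I$. Removing $I$ changes $\kappa$ by $o(1)$ and decreases $\rho$. Decreasing $\rho$ cannot decrease $\kappa_c$, as is seen by rescaling $\tilde\eta$ in \eqref{eq:kc}. By Theorems~\ref{thm:phase} and~\ref{thm:limit} and Lemma~\ref{lem:curv}, $\widehat\theta_-$ exists and is bounded w.h.p., and
\[
\|\widehat\theta_--\theta^*\|^2=\|\widehat\theta-\theta^*\|^2+o_p(1).
\]
The inequality $\widehat Q(\widehat\theta_{\rm sel})\le\widehat Q(\widehat\theta_-)$ and \eqref{eq:Q} imply first that $\|\widehat\theta_{\rm sel}\|=O_p(1)$, and then the stated bound.
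\end{proof}

\end{document}
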